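\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ft}{^{ft}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eqd}{\overset{\mathrm{law}}{=}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{example}[thm]{Example}

\title{Multi-Target Detection without a Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Recovery guarantees for multi-target detection rely on subtracting the moments of a specified noise law. This paper shows that, for well-separated copies, the noise law need not be specified. We allow the noise to be the sum of an unknown Gaussian field and an arbitrary field with dependence range $r$, such as clutter formed by other objects. We prove that the law of the noiseless observation is identifiable if and only if its own dependence range exceeds $r$. The copies may be rotated, projected, or heterogeneous. For translates of a single signal, the sharp threshold for $r$ is the minimum separation plus the diameter of the signal. When $r$ is smaller than the gap between copies, we give an uninitialized algorithm that recovers the signal from third-order statistics for any separated arrangement of the copies. It requires $N\gg\sigma^6$ occurrences at noise level $\sigma$, and its nonasymptotic error bound decays at least as fast as the bound previously proved for Gaussian noise with known covariance.
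\end{abstract}

\maketitle

\section{Introduction}
Multi-target detection (MTD) asks for the shape of an object, given one large noisy image in which the object occurs many times and no occurrence can be located \cite{BBLLS19,BBLLS23}. In the functional formulation of Little, Sanz-Alonso, Sweeney, and Yang \cite{LSSY}, the data are
\begin{equation}\label{eq:model}
Y(t)=F(t)+\epsilon(t),\qquad F(t)=\sum_{i=1}^N f(t-x_i),\qquad t\in[-R,R]^d .
\end{equation}
The signal $f$ is supported in a ball of diameter $D$, and the unknown shifts $x_i$ are at mutual distance at least $S>2D$. For Gaussian $\epsilon$ with known covariance, \cite{LSSY} estimates the bispectrum of $f$, inverts it, and bounds the error of the result.

Knowledge of the noise is essential to that approach. At noise level $\sigma$, the third moment of the noise can be of order $\sigma^3$, while that of the signal is of order one. A small relative error in the noise model can therefore exceed the quantity being estimated, however much data is collected. One would like to learn the noise from empty parts of the image, but in the regime of interest the empty parts cannot be found.

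This paper determines when MTD can be solved without a noise model. We assume that $\epsilon$ is independent of $F$ and is the sum of two independent fields: a Gaussian field with unknown covariance, and a field of unknown law whose values are independent beyond distance $r$. Theorems \ref{thm:ident}, \ref{thm:threshold}, and \ref{thm:rate} give precise forms of the following statement.

\begin{thm}[Main results, informal statement]\label{thm:informal}\leavevmode
\begin{enumerate}[leftmargin=*]
\item The law of a nonzero stationary field $F$ of well-separated objects is determined by the law of $Y$ if and only if the dependence range of $F$ exceeds $r$.
\item A signal $f$ is determined up to translation, for every stationary law of the shifts, if and only if
\[
r<S+\diam(\operatorname{supp}f).
\]
\item Suppose that $r<S-D$, that the noise is centered and stationary with six moments, and that $f$ satisfies the assumptions of \cite{LSSY} with Fourier decay $\beta$. For any separated shifts and any $\kappa<\frac{\beta-d/2}{2\beta+1/2}$, an explicit estimator satisfies, up to translation and with high probability,
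\[
\|\widehat f-f\|_2\lesssim\bigl(\sigma^3/\sqrt N\bigr)^{\kappa}.
\]
\end{enumerate}
\end{thm}

By the first statement, identification fails only when the noiseless image is itself an admissible noise. The exponent in the third statement may be compared with $\frac{\beta-d/2}{2\beta+1}$, which \cite{LSSY} obtains for known Gaussian noise.

\subsection{Motivation and Related Problems}
MTD was proposed as a route to cryo-electron microscopy (cryo-EM) of molecules too small to be picked from a micrograph \cite{BBLLS23}. Besides counting noise, a micrograph contains \emph{structural noise} from the ice and other material around the molecules \cite{Baxter}. Such noise is made of physical objects, and there is no reason for its higher moments to be Gaussian. Example \ref{ex:clutter} shows that it can cancel the bispectrum of the signal exactly.

Our question is an instance of deconvolution with an unknown error law. Kotlarski's identity \cite{Kotlarski} solves that problem when measurements are replicated, and \cite{fMRA} adapts it to multi-reference alignment. The closest general result is due to Gassiat, Le Corff, and Leh\'ericy \cite{GLL}, who build on \cite{GR}. They split a random vector into two blocks with independent noise. They then prove identifiability, up to translation, among light-tailed laws whose characteristic function does not vanish identically when the argument of either block is fixed at any complex value. That hypothesis is in general stronger than dependence of the blocks, and it is imposed on both competing laws. The first step in our proof of Theorem \ref{thm:ident} is their cancellation of the noise. The remaining steps use the separation of the objects to show that dependence of the true law is enough.

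\subsection{Previous Work on MTD}
Autocorrelation analysis for MTD was developed in \cite{BBLLS19,BBLLS23} and extended to general spacing distributions in \cite{Lan}. Sample complexity is studied in \cite{ABBE} for random placements and in \cite{BBE} for copies that are also rotated. These works assume white Gaussian noise. The paper \cite{LSSY} admits correlated Gaussian noise and takes its covariance as an input. For independent observations from latent-variable models, \cite{BBE26} extends the link between moments and sample complexity to non-Gaussian noise, again of known law. We know of no earlier identifiability or recovery theorem for MTD in correlated non-Gaussian noise of unknown law.

Extra points in an autocorrelation are used in \cite{BBE} to pin down the position of a copy. Our estimators also use an extra point, which we place outside the copy and beyond the reach of the noise.

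\subsection{Our Contributions}
All of our results start from the fact that well-separated objects cannot occupy two points whose distance lies between $D$ and $S-D$. Earlier work uses this fact to discard cross terms between copies. We use it to separate the signal from the noise.

\subsubsection{Noise Modeling}
Theorem \ref{thm:ident} requires neither moments nor stationarity of the non-Gaussian component. The noise may contain objects that resemble $f$ and outnumber its copies. The Gaussian component may have infinite range, so the noise of \cite{LSSY} is included, now with unknown covariance.

\subsubsection{Signal and Shift Modeling}
Theorem \ref{thm:ident} allows the objects to differ from one another and to depend on their positions. It therefore covers well-separated models with rotations, tomographic projections, and heterogeneity. For such models, Theorem \ref{thm:general} estimates the noiseless autocorrelation of order $n$ from empirical autocorrelations of order at most $n+1$. Our finite-sample results treat the shifts as deterministic.

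\subsubsection{Algorithms and Recovery Guarantees}
For translates of one signal, even this extra order is unnecessary. Algorithm \ref{alg:main} recovers $f$ from the triple correlations between \emph{different} copies. These are blurred by the unknown distribution of differences $x_i-x_j$. The main analytic step, Lemma \ref{lem:pair}, shows that this blur can be undone at low frequencies with almost Lipschitz stability, uniformly over separated configurations of a given density.

\subsection{Outline}
Section \ref{sec:setup} describes the model and the algorithm. Section \ref{sec:theory} states and proves the guarantees, and Section \ref{sec:conclusion} discusses their limits. Two auxiliary lemmas appear in Appendix \ref{sec:aux}.

\section{MTD with Unknown Noise: Formulation and Algorithm}\label{sec:setup}
Fix $d\ge1$, $D>0$, and $S>2D$, and let $G:=S-D>D$. We write $B_s$ for the closed ball of radius $s$ about the origin, $h\ft(\omega)=\int h(t)e^{-i\omega\cdot t}\,dt$, and $\check h(t)=h(-t)$. A \emph{signal} is a continuous real function supported in $B_{D/2}$. Shifts are \emph{separated} if $|x_i-x_j|\ge S$ for $i\ne j$. The setting of \cite{LSSY} corresponds to $D=2\pi\sqrt d$; we require in addition that the margin $S-2D$ be fixed.

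Let $F=\sum_i f_i(\cdot-x_i)$, with signals $f_i$ and separated shifts. Two points at which the same summand is nonzero are at distance less than $D$. Two points at which different summands are nonzero are at distance more than $G$. This gives the \emph{gap identity}
\begin{equation}\label{eq:gap}
F(s)F(t)=0\qquad\text{whenever } D\le|s-t|\le G .
\end{equation}

\begin{defn}\label{def:fields}
A \emph{separated field} is a stationary random field on $\R^d$ that is bounded by a constant and satisfies \eqref{eq:gap} almost surely.

A random field $X$ is \emph{$r$-dependent} if its restrictions to any two sets at distance greater than $r$ are independent. We let $\range(X)\in[0,\infty]$ be the least $r$ for which this holds for all pairs of half-spaces. In particular, an $r$-dependent field has range at most $r$.

The class $\mathcal N_r$ consists of the fields distributed as $\epsilon_1+\epsilon_2$, where $\epsilon_1$ is Gaussian, $\range(\epsilon_2)\le r$, and the two summands are independent.
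\end{defn}

Whenever we write $F+\epsilon$, the two terms are independent.

\begin{example}[Clutter]\label{ex:clutter}
Let $\gamma=N/(2R)^d$. Let $\epsilon$ be the centered version of $\sum_j h(\cdot-y_j)$, where $h$ is a signal and $\{y_j\}$ is a Poisson process of intensity $\gamma$. This noise is $D$-dependent. By Campbell's formula, its third moment is $\gamma A_3h$, where $A_3h(z_1,z_2)=\int h(t)h(t+z_1)h(t-z_2)\,dt$. Even when supplied with the true covariance, the debiased estimator of $A_3f$ in \cite{LSSY} converges to $A_3f+A_3h$. For $h=-f$ the limit is zero. Theorem \ref{thm:rate} applies for every $h$.
\end{example}

We now describe the algorithm for the model \eqref{eq:model}. In the rest of this section, $\int f=1$, and the noise is centered and stationary with covariance $\kk$ and with $\epsilon_2$ being $r$-dependent for some $r<G$. Then
\begin{equation}\label{eq:third}
\E[\epsilon(t_1)\epsilon(t_2)\epsilon(t_3)]=0\quad\text{if one of the points is at distance at least $G$ from both others.}
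\end{equation}
Write $\Omega=[-R,R]^d$, $V=|\Omega|$, and $\gamma=N/V$. As in \cite{LSSY}, we take $N$ as known. For a field $X$ and a set $A$, put
\[
X_v(t)=X(t+v),\qquad \av{X}_A=\frac1V\int_A X(t)\,dt .
\]
The algorithm uses a lag cutoff $L\ge\max(2,S)$. We omit the subscript $A$ when $A=\Omega':=[-(R-3L),R-3L]^d$. Let $\Pi$ be the projection of $\R$ onto the interval $[\gamma(1-1/L),\gamma(1+1/L)]$, and set
\[
m_v=\av{F_v},\qquad \widehat m_v=\Pi\av{Y_v}.
\]

\subsection{Stage 1: Covariance Estimation}\label{ssec:stage1}
Fix a unit vector $e$. For $\ell\in[D,G]$, the signal does not contribute to the second moment at lag $\ell e$, so we set
\begin{equation}\label{eq:k1}
\widehat\kk(\ell e)=\av{Y_0Y_{\ell e}}/\av{1}.
\end{equation}
The other lags are reached through collinear triples. If $s\ge0$, $\ell\in[D,G]$, and $\max(s,\ell)\ge G$, then \eqref{eq:gap} and \eqref{eq:third} give
\begin{equation}\label{eq:H}
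H(s,\ell):=\E\av{Y_{-\ell e}Y_0Y_{se}}-m_{se}\kk(\ell e)=m_{-\ell e}\,\kk(se)+m_0\,\kk((s+\ell)e).
\end{equation}
We estimate this by $\widehat H(s,\ell)=\av{Y_{-\ell e}Y_0Y_{se}}-\widehat m_{se}\widehat\kk(\ell e)$.

For $G<s\le3L$, put $n=\lceil (s-G)/(G-D)\rceil$, $h=(s-G)/n$, $\ell=G-h$, and $s_j=G+jh$. Since $s_{j+1}+\ell=s_j+G$, the last term of \eqref{eq:H} cancels in $H(s_{j+1},\ell)-H(s_j,G)$. We therefore define
\begin{equation}\label{eq:k2}
y_0=\widehat\kk(Ge),\qquad y_{j+1}=\frac{\widehat m_{-Ge}\,y_j+\widehat H(s_{j+1},\ell)-\widehat H(s_j,G)}{\widehat m_{-\ell e}},\qquad \widehat\kk(se)=y_n .
\end{equation}
Finally, for $0\le s<D$,
\begin{equation}\label{eq:k3}
\widehat\kk(se)=\frac{\widehat H(s,G)-\widehat m_0\,\widehat\kk((s+G)e)}{\widehat m_{-Ge}} .
\end{equation}

\subsection{Stage 2: Neighbor Correlation Estimation}
For $z\in B_D$, let $q_z(t)=f(t)f(t-z)$. Define the \emph{pair measure} and the \emph{neighbor correlation} by
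\begin{equation}\label{eq:T}
g=\frac1V\sum_{i\ne j}\delta_{x_i-x_j},\qquad
T_z(u)=\frac1V\sum_{i\ne j}\int q_z(t-x_i)f(t-u-x_j)\,dt=(q_z*\check f*g)(u).
\end{equation}
If $\min(|u|,|u-z|)\le G$, then $T_z(u)=0$, and we set $\widehat T_z(u)=0$. Otherwise, in any nonzero product $F(t)F(t-z)F(t-u)$, the first two factors come from one copy and the third from another. Hence $T_z(u)=\av{F_0F_{-z}F_{-u}}_A$ with $A=\Omega\cap(\Omega+z)\cap(\Omega+u)$. At these lags \eqref{eq:third} applies, so the third moment of the noise does not enter. For such $z\in B_D$ and $u\in B_{2L}$, we set
\begin{equation}\label{eq:That}
\widehat T_z(u)=\av{Y_0Y_{-z}Y_{-u}}_A-\widehat\kk(u-z)\,\Pi\av{Y_0}_A-\widehat\kk(u)\,\Pi\av{Y_{-z}}_A-\widehat\kk(z)\,\Pi\av{Y_{-u}}_A .
\end{equation}

\subsection{Stage 3: Neighbor Correlation Inversion}
Let $P=\int_{B_D}T_z\,dz$ and $\widehat P=\int_{B_D}\widehat T_z\,dz$. Since $\int_{B_D} q_z\,dz=f$, we have $P=f*\check f*g$. The unknown $g$ then drops out of the relation
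\begin{equation}\label{eq:cross}
T_z*f=P*q_z .
\end{equation}
This is a cross-relation of the kind used in blind channel identification \cite{XLTK}. Given a bound $M\ge\|f\|_\infty$, we solve the convex problem
\begin{equation}\label{eq:QP}
\min_{\phi,\psi}\int_{B_D}\bigl\|\widehat T_z*\phi-\widehat P*\psi_z\bigr\|_{L^2(B_L)}^2\,dz
\quad\text{subject to}\quad \int\phi=1,\quad |\phi|\le M,\quad |\psi_z|\le M^2,
\end{equation}
over functions $\phi$ and $\psi_z$ supported in $B_{D/2}$. A minimizer exists by weak compactness in $L^2$, and any minimizer may be used. We keep only its moments of order zero and one:
\begin{equation}\label{eq:abhat}
\widehat a(z)=\int\psi_z(t)\,dt,\qquad \widehat b(z)=\int t\,\psi_z(t)\,dt-\widehat a(z)\int t\,\phi(t)\,dt,\qquad z\in B_D .
\end{equation}
Both functions are extended by zero outside $B_D$. Let $\bar x=\int tf(t)\,dt$, and let $f_\circ=f(\cdot+\bar x)$ be the centered signal. The targets of \eqref{eq:abhat} are
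\[
a(z)=\int q_z(t)\,dt,\qquad b(z)=\int(t-\bar x)\,q_z(t)\,dt .
\]
Since $a=f_\circ*\check f_\circ$ and $b=(tf_\circ)*\check f_\circ$, we have
\begin{equation}\label{eq:kot}
a\ft=|f_\circ\ft|^2,\qquad b\ft=i\,\overline{f_\circ\ft}\,\nabla f_\circ\ft,\qquad\text{and so}\qquad \frac{\nabla f_\circ\ft}{f_\circ\ft}=-i\,\frac{b\ft}{a\ft}\quad\text{where } f\ft\neq0 .
\end{equation}
The last step integrates this logarithmic derivative along rays, as in the Kotlarski formula of \cite{fMRA,LSSY}.

\begin{algorithm}[htp]
\caption{\label{alg:main}Functional MTD via Neighbor Correlations}
\begin{algorithmic}[1]
\STATE {\bf Input:} Data $Y$; constants $D,S,M,N$; lag cutoff $L$; frequency cutoff $K$.
\STATE {\bf Estimate $\kk$:} Compute $\widehat\kk$ on $B_{3L}$ by \eqref{eq:k1}, \eqref{eq:k2}, and \eqref{eq:k3}.
\STATE {\bf Estimate $T$:} Compute $\widehat T$ on $B_D\times B_{2L}$ by \eqref{eq:That}.
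\STATE {\bf Remove the pair measure:} Solve \eqref{eq:QP} and form $\widehat a,\widehat b$ by \eqref{eq:abhat}.
\STATE {\bf Invert:} If $\widehat a\,\ft$ has a zero in $B_K$, set $\widehat f=0$. Otherwise set
\[
\Phi(\omega)=\exp\Bigl(-i\int_0^1\frac{\widehat b\,\ft(\alpha\omega)\cdot\omega}{\widehat a\,\ft(\alpha\omega)}\,d\alpha\Bigr),\qquad
\widehat f(t)=\frac1{(2\pi)^d}\operatorname{Re}\int_{B_K}\Phi(\omega)e^{i\omega\cdot t}\,d\omega .
\]
\STATE {\bf Output:} Estimate $\widehat f$ of $f_\circ$.
\end{algorithmic}
\end{algorithm}

\section{Recovery Guarantees}\label{sec:theory}
The identifiability theorems use only Definition \ref{def:fields}. Algorithm \ref{alg:main} is analyzed under the following conditions.

\begin{assump}[Finite-sample model]\label{assump}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The signal satisfies $\|f\|_\infty\le M$ and $\int f=1$.
\item The shifts $x_1,\dots,x_N$ are deterministic and separated, and $x_i+B_{D/2}\subset\Omega$ for each $i$.
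\item The noise is $\epsilon=\epsilon_1+\epsilon_2$, where the summands are independent, centered, stationary, and jointly measurable. For some $\sigma\ge1$, the field $\epsilon_1$ is Gaussian with covariance $\kk_1$ satisfying $\|\kk_1\|_\infty+\|\kk_1\|_1\le\sigma^2$. The field $\epsilon_2$ is $r$-dependent for some $r<G$, and $\E|\epsilon_2(0)|^6\le\sigma^6$.
\end{enumerate}
\end{assump}

Constants $c,C$, and those implicit in $\lesssim$, may depend on $d,D,S,M,\gamma$ and on the fixed parameters of the statement at hand. They never depend on $N,\sigma,\delta,L,K$, the shifts, or the noise law.

\subsection{Main Results}

\begin{thm}[Identifiability]\label{thm:ident}
Let $F$ be a separated field that is not almost surely zero, let $r<\infty$, and let $\epsilon\in\mathcal N_r$.
\begin{enumerate}[leftmargin=*]
\item Suppose that $\range(F)>r$. If $F+\epsilon\eqd\widetilde F+\widetilde\epsilon$ for a separated field $\widetilde F$ and some $\widetilde\epsilon\in\mathcal N_r$, then $F\eqd\widetilde F$.
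\item Suppose that $\range(F)\le r$. Then $F+\epsilon\in\mathcal N_r$, so the conclusion of (1) fails with $\widetilde F=0$.
\end{enumerate}
\end{thm}

For example, a separated field of infinite range is identifiable for every finite $r$. For translates of one signal, the least possible range can be computed. We call a stationary point process a \emph{placement} if its points are separated and it is not almost surely empty.

\begin{thm}[Sharp threshold]\label{thm:threshold}
Let $f$ be a nonzero signal whose support has diameter $D_f$.
\begin{enumerate}[leftmargin=*]
\item Let $r<S+D_f$. Suppose that $f*\mu+\epsilon\eqd\widetilde f*\widetilde\mu+\widetilde\epsilon$ for a signal $\widetilde f$, placements $\mu,\widetilde\mu$, and $\epsilon,\widetilde\epsilon\in\mathcal N_r$. Then $\widetilde f$ is a translate of $f$.
\item Let $r\ge S+D_f$. For every sufficiently small intensity there is a placement $\mu$ with the following property. For every signal $\widetilde f$ whose support has diameter at most $D_f$, there are bounded, stationary, $r$-dependent fields $\epsilon,\widetilde\epsilon$ with $f*\mu+\epsilon\eqd\widetilde f*\mu+\widetilde\epsilon$. They can be taken centered if $\int f=\int\widetilde f$.
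\end{enumerate}
\end{thm}

Both theorems are proved in Section \ref{ssec:ident}. The guarantee for Algorithm \ref{alg:main} follows from the next two propositions, which are proved in Sections \ref{ssec:conc} and \ref{ssec:stab}. We write $\Xi=\|\widehat T-T\|_{L^2(B_D\times B_{2L})}$.

\begin{prop}[Concentration of $\widehat T$]\label{prop:conc}
Under Assumption \ref{assump}, if $L\ge\max(2,S)$ and $L^2\le\gamma R/(3dM)$, then
\[
\E\,\Xi^2\lesssim L^{d+2}\sigma^6/N .
\]
\end{prop}

\begin{prop}[Stability of the inversion]\label{prop:stab}
Let Assumption \ref{assump}(i)--(ii) hold, and fix $\theta\in(0,1)$. There is a constant $L_0$ such that, for $L_0\le L\le R$ and any approximation $\widehat T$ of $T$,
\[
\|\widehat a-a\|_2+\|\widehat b-b\|_2\lesssim (L^{d/2}\,\Xi)^\theta+L^{-\theta/(1-\theta)} .
\]
\end{prop}

\begin{thm}[Recovery rate]\label{thm:rate}
Let Assumption \ref{assump} hold, and fix $0<\tau<1/(d+2)$. For $\delta\in(0,1)$, put
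\[
\rho=\frac{\sigma^3}{\sqrt{\delta N}},\qquad L=\rho^{-\tau},\qquad \bar\rho=\rho^{1-(d+2)\tau}.
\]
If $\rho$ is smaller than a positive constant, the following hold with probability at least $1-\delta$.
\begin{enumerate}[leftmargin=*]
\item Suppose that, for some $\beta>d/2$ and positive constants $c_f,C_f$,
\begin{equation}\label{eq:decay}
c_f(1+|\omega|)^{-\beta}\le|f\ft(\omega)|\le C_f(1+|\omega|)^{-\beta},\qquad |\nabla f\ft(\omega)|\le C_f|f\ft(\omega)|,\qquad\omega\in\R^d .
\end{equation}
Then Algorithm \ref{alg:main} with $K=\bar\rho^{\,-1/(2\beta+1/2)}$ satisfies
\[
\|\widehat f-f_\circ\|_2\lesssim \bar\rho^{\,\frac{\beta-d/2}{2\beta+1/2}} .
\]
\item Suppose instead that $f$ lies in the set $\mathcal F$ of $M$-Lipschitz signals satisfying Assumption \ref{assump}(i), with no further condition on $f\ft$. Let $\widehat f$ minimize $\|a_h-\widehat a\|_2+\|b_h-\widehat b\|_2$ over $h\in\mathcal F$, where $a_h,b_h$ are the functions $a,b$ of the signal $h$. Then $\inf_x\|\widehat f(\cdot-x)-f\|_\infty\le w(\rho)$, where $w$ depends only on $d,D,S,M,\gamma,\tau$, and $w(\rho)\to0$ as $\rho\to0$.
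\end{enumerate}
\end{thm}

Thus $N/\sigma^6\to\infty$ suffices for recovery, uniformly over the noise laws in Assumption \ref{assump}. Condition \eqref{eq:decay} is Assumption 3.1(ii) of \cite{LSSY}. When $(d+2)\tau<1/(4\beta+2)$, the exponent of $\rho$ in part (1) exceeds the exponent $\frac{\beta-d/2}{2\beta+1}$ proved there. Our dependence on $1/\delta$ is polynomial, where theirs is logarithmic, because we assume only six moments.

\begin{proof}
We have $\rho\ge N^{-1/2}$, so $L^2\le N^\tau$, while $R=\frac12(N/\gamma)^{1/d}$. Since $\tau<1/d$, the conditions on $L$ in both propositions hold once $\rho$ is small. By Proposition \ref{prop:conc} and Markov's inequality, $\Xi\lesssim L^{d/2+1}\rho$ with probability at least $1-\delta$. On this event, Proposition \ref{prop:stab} with $\theta=1-\tau$ gives
\begin{equation}\label{eq:aberr}
\|\widehat a-a\|_2+\|\widehat b-b\|_2\lesssim (L^{d+1}\rho)^{1-\tau}+\rho^{1-\tau}\lesssim\bar\rho .
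\end{equation}

\textbf{Part (1):} If $h$ is supported in $B_D$ and $e$ is a unit vector, then
\begin{equation}\label{eq:slice}
\|h\ft\|_\infty\lesssim\|h\|_2,\qquad \int_\R|h\ft(se)|^2\,ds\lesssim\|h\|_2^2 .
\end{equation}
The second bound follows from Plancherel's theorem and the Cauchy--Schwarz inequality, because $h\ft(se)$ is the one-dimensional Fourier transform of the integral of $h$ over hyperplanes orthogonal to $e$.

Since $K^{2\beta}\bar\rho=K^{-1/2}$ is small, \eqref{eq:decay}, \eqref{eq:aberr}, and \eqref{eq:slice} give $|\widehat a\,\ft|\ge a\ft/2$ on $B_K$. The ratio $b\ft/a\ft$ is bounded, by \eqref{eq:kot}, \eqref{eq:decay}, and $|\bar x|\lesssim1$. Hence, for $\omega\in B_K$,
\[
\Bigl|\frac{\widehat b\,\ft(\omega)}{\widehat a\,\ft(\omega)}-\frac{b\ft(\omega)}{a\ft(\omega)}\Bigr|
\lesssim(1+|\omega|)^{2\beta}\bigl(|(\widehat a-a)\ft(\omega)|+|(\widehat b-b)\ft(\omega)|\bigr).
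\]
Integrate along the segment from $0$ to $\omega$, using Cauchy--Schwarz and \eqref{eq:slice}. By \eqref{eq:kot} and $f_\circ\ft(0)=1$, we obtain $\Phi=f_\circ\ft e^{\zeta}$ with
\[
|\zeta(\omega)|\lesssim(1+|\omega|)^{2\beta+1/2}\bar\rho\lesssim1 .
\]
Therefore $|\Phi-f_\circ\ft|\lesssim K^{\beta+1/2}\bar\rho$ on $B_K$. Plancherel's theorem now gives
\[
\|\widehat f-f_\circ\|_2\lesssim K^{\beta+1/2+d/2}\bar\rho+K^{-\beta+d/2}=2K^{-\beta+d/2}.
\]

\textbf{Part (2):} By \eqref{eq:kot}, the pair $(a_h,b_h)$ determines $h_\circ\ft$ near the origin. Since $h_\circ\ft$ is entire, the pair determines $h$ up to translation. The set $\mathcal F$ is compact in the uniform norm, and $h\mapsto(a_h,b_h)$ is continuous. Passing to convergent subsequences shows that $\inf_x\|h(\cdot-x)-f\|_\infty\to0$, uniformly over $h,f\in\mathcal F$, as $\|a_h-a_f\|_2+\|b_h-b_f\|_2\to0$. For $h=\widehat f$, the latter quantity is $O(\bar\rho)$ by \eqref{eq:aberr} and the triangle inequality.
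\end{proof}

Our last result does not assume that the objects are copies of one signal.

\begin{thm}[Autocorrelations of general objects]\label{thm:general}
Let $F$ be a measurable function on $\Omega$ that satisfies $|F|\le M$ and \eqref{eq:gap}. Let $A=[-(R-S),R-S]^d$, and suppose that $|\av{F_v}_A|\ge m_*>0$ for all $v\in B_S$. Let $\epsilon$ be centered, stationary, jointly measurable, and $r$-dependent with $r<G$, and let $\E|\epsilon(0)|^{2n+2}\le\sigma^{2n+2}$ with $\sigma\ge1$.

For any $t_1,\dots,t_n\in B_D$, there is an explicit rational function $\widehat Q$ of empirical autocorrelations of $Y=F+\epsilon$ of order at most $n+1$ such that, with probability at least $1-\delta$,
\[
\bigl|\widehat Q-\av{F_{t_1}\cdots F_{t_n}}_A\bigr|\le C\,\frac{\sigma^{n+1}}{\sqrt{\delta V}},
\]
provided that $\sigma/\sqrt{\delta V}\le c$. The constants depend only on $d,n,G,M,m_*$.
\end{thm}

The proof is in Section \ref{ssec:general}. In particular, the third-order autocorrelation of a well-separated cryo-EM micrograph with nonzero mean, which is the statistic inverted in \cite{BBLLS23}, can be estimated without a noise model once $V\gg\sigma^8$.

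\subsection{Identifiability and the Threshold}\label{ssec:ident}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
Part (2) holds because a sum of independent fields of range at most $r$ has range at most $r$.

For part (1), choose half-spaces $U=\{t\cdot e\ge u_1\}$ and $U'=\{t\cdot e\le u_0\}$, with $|e|=1$ and $u_1-u_0>r$, on which the restrictions of $F$ are dependent. For finite sets $A\subset U$ and $A'\subset U'$, define the entire function
\[
Z(\phi,\psi)=\E\exp\Bigl(\sum_{t\in A}\phi_tF(t)+\sum_{t\in A'}\psi_tF(t)\Bigr),
\]
and, near the origin,
\[
\Lambda=\log Z,\qquad J(\phi,\psi)=\Lambda(\phi,\psi)-\Lambda(\phi,0)-\Lambda(0,\psi).
\]
Define $\widetilde Z,\widetilde\Lambda,\widetilde J$ in the same way from $\widetilde F$, and put $\Delta=\Lambda-\widetilde\Lambda$. We write $\partial_s$ for $\partial/\partial\phi_s$.

\textbf{Step 1: the data determine $J$.} For a field $X$, let $\varphi_X$ be the characteristic function of its values on $A\cup A'$. The ratio
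\[
\frac{\varphi_X(\phi,\psi)}{\varphi_X(\phi,0)\,\varphi_X(0,\psi)}
\]
is defined for small real arguments and is multiplicative over independent sums. It equals $1$ if $\range(X)\le r$. It is the exponential of a real bilinear form if $X$ is Gaussian. Equality of the observed laws therefore gives a real matrix $\Gamma$ such that
\[
Z(\phi,\psi)\widetilde Z(\phi,0)\widetilde Z(0,\psi)=\widetilde Z(\phi,\psi)Z(\phi,0)Z(0,\psi)\,e^{\phi^\top \Gamma\psi}
\]
for small imaginary arguments, and hence everywhere. Since $F$ and $\widetilde F$ are bounded, $|\log Z|$ and $|\log\widetilde Z|$ grow at most linearly for real arguments. Thus $\Gamma=0$ and $J=\widetilde J$. Equivalently, $\Delta(\phi,\psi)=\Delta(\phi,0)+\Delta(0,\psi)$, so each $\partial_s\Delta$ is independent of $\psi$.

\textbf{Step 2: a linear relation across the gap.} Let $s,t\in A$ satisfy $D\le|s-t|\le G$. By \eqref{eq:gap}, $\partial_s\partial_tZ=0$, which means that
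\[
\partial_s\partial_t\Lambda+\partial_s\Lambda\,\partial_t\Lambda=0 .
\]
The same equation holds for $\widetilde\Lambda=\Lambda-\Delta$. The difference of the two equations is
\[
\partial_s\partial_t\Delta-\partial_s\Delta\,\partial_t\Delta+\partial_s\Lambda\,\partial_t\Delta+\partial_t\Lambda\,\partial_s\Delta=0 .
\]
Subtract from this its value at $\psi=0$. By Step 1, only the factors involving $\Lambda$ depend on $\psi$, so
\begin{equation}\label{eq:key}
\partial_sJ\,\partial_t\Delta+\partial_tJ\,\partial_s\Delta=0 .
\end{equation}

\textbf{Step 3: an odd cycle.} The restrictions of $F$ to $U$ and $U'$ are dependent, so $J\not\equiv0$ for some $A$ and $A'$. Since $J(0,\psi)=0$, there is $s_0\in A$ with $\partial_{s_0}J\not\equiv0$. This remains true when $A$ is enlarged.

Suppose that $F$ and $\widetilde F$ have different laws. Both fields are bounded, so their joint cumulants differ at some points $t_1,\dots,t_n$, not necessarily distinct. Label these so that $t_1\cdot e$ is least. For any $s\in U$, the points $s+t_i-t_1$ lie in $U$, and by stationarity the cumulants differ there too. Hence $\partial_s\Delta\not\equiv0$ whenever $A$ contains those points.

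Since $G>D$, there is an integer $p\ge1$ with $pG/(p+1)\ge D$. Starting at $s_0$, take $p$ steps equal to $Ge$, followed by $p+1$ steps equal to $-\frac{p}{p+1}Ge$. This is a closed walk $s_0,s_1,\dots,s_{2p+1}=s_0$ in $U$, and every step has length in $[D,G]$. Enlarge $A$ to contain all the points $s_j+t_i-t_1$. Then every $\partial_{s_j}\Delta$ is a nonzero analytic germ at the origin.

Analytic germs form an integral domain, so we may define $\lambda_j=\partial_{s_j}J/\partial_{s_j}\Delta$ in its field of fractions. By \eqref{eq:key}, $\lambda_{j+1}=-\lambda_j$. The walk has odd length, so $\lambda_0=-\lambda_0$. This contradicts $\partial_{s_0}J\not\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\textbf{Part (1):} Let $F=f*\mu$ and $\Sigma=\operatorname{supp}f$. We first show that $\range(F)>r$, by finding two events on opposite sides of a slab that cannot occur together.

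Choose $p_\pm\in\Sigma$ with $p_+-p_-=D_fe$ and $|e|=1$. Because these points realize the diameter, $p_-$ is the unique minimizer and $p_+$ the unique maximizer of $t\cdot e$ on $\Sigma$. Choose $r'$ and $\alpha$ such that
\[
\max(r,D_f)<r'<S+D_f,\qquad 0<2\alpha<\min(G-D,\ r'-D_f,\ S+D_f-r').
\]
Let $U_-=\{t\cdot e<0\}$. Let $E_-$ be the event that $\{t\in U_-\cap B_{D+\alpha}:F(t)\ne0\}$ is nonempty and contained in $B_\alpha$.

On $E_-$, some copy $f(\cdot-x)$ is nonzero at a point of $U_-\cap B_\alpha$. Its support then lies in $B_{D+\alpha}$, and $x+p_-\in U_-$. The point $x+p_-$ is a limit of points of $U_-$ at which this copy is nonzero, so $|x+p_-|\le\alpha$.

Conversely, suppose that $\mu$ has a point $x$ for which $x+p_-$ lies in $U_-$ and is sufficiently close to the origin. Then $(x+\Sigma)\cap U_-\subset B_\alpha$, by compactness and the uniqueness of $p_-$. All other copies vanish on $B_{D+\alpha}$, since $D+2\alpha<G$. So $E_-$ occurs. A placement hits every nonempty open set with positive probability, and therefore $\mathbb P(E_-)>0$.

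The same construction in $U_+=\{t\cdot e>r'\}$, with balls centered at $r'e$, gives an event $E_+$ of positive probability on which $\mu$ has a point $x'$ with $|x'+p_+-r'e|\le\alpha$. On $E_-\cap E_+$ we would have $|x'-x-(r'-D_f)e|\le2\alpha$, and so $0<|x'-x|<S$. Thus $E_-\cap E_+$ is empty. As $E_\pm$ depends only on the restriction of $F$ to $U_\pm$, we conclude that $\range(F)>r$.

By Theorem \ref{thm:ident}, the continuous fields $f*\mu$ and $\widetilde f*\widetilde\mu$ have the same law. Hence some nonzero function is both a separated sum of copies of $f$ and a separated sum of copies of $\widetilde f$. Take a point $t$ at which it is nonzero. Its restriction to $t+B_D$, extended by zero, is a single translate of $f$ and also a single translate of $\widetilde f$.

\textbf{Part (2):} We use the following theorem of Hofer-Temmel \cite{HT}. For every sufficiently small constant intensity, there is a point process on $\R^d$ of that intensity whose points are at mutual distance at least $S$ and whose restrictions to sets at distance greater than $S$ are independent. Its law is unique. This is \emph{Shearer's point process}, and uniqueness implies that it is stationary.

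Let $\mu$ and $\mu'$ be independent copies of this process. The fields $\epsilon=\widetilde f*\mu'$ and $\widetilde\epsilon=f*\mu'$ are bounded, stationary, and $(S+D_f)$-dependent. Exchanging $\mu$ and $\mu'$ shows that $f*\mu+\epsilon\eqd\widetilde f*\mu+\widetilde\epsilon$. If $\int f=\int\widetilde f$, the two noise fields have the same mean, which can be subtracted from both.
\end{proof}

\subsection{Concentration of the Neighbor Correlation Estimator}\label{ssec:conc}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
In this proof, all errors are measured in $L^2(\mathbb P)$. Put $\rho_0=\sigma^3/\sqrt N$. By Lemma \ref{lem:var}, an average of a product of $j\le3$ translates of $Y$ differs from its mean by $O(\sigma^j/\sqrt N)$, uniformly in the lags. Also $|\kk|\le2\sigma^2$.

If $A\supset\Omega'$ and $A+v\subset\Omega$, then $\int_\Omega F=N$ gives
\[
|\av{F_v}_A-\gamma|\le M\,|\Omega\setminus\Omega'|/V\le3dML/R\le\gamma/L .
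\]
So $\av{F_v}_A$ lies in the interval onto which $\Pi$ projects. Consequently $\Pi\av{Y_v}_A$ estimates it with error $O(\sigma/\sqrt N)$ and always lies in $[\gamma/2,3\gamma/2]$. Since $\gamma\le M$, the hypotheses also give $3L\le R/2$, so $\av1\ge2^{-d}$.

It follows that \eqref{eq:k1} has error $O(\rho_0)$. We treat products by means of
\begin{equation}\label{eq:prod}
\widehat m\,\widehat\kk-m\kk=\widehat m(\widehat\kk-\kk)+(\widehat m-m)\kk,
\end{equation}
in which $\widehat m$ is bounded and the last term is $O(\rho_0)$. Thus each $\widehat H(s,\ell)$ has error $O(\rho_0)$.

By \eqref{eq:H}, the values $\kk(s_je)$ satisfy the recursion \eqref{eq:k2} with the hats removed. The errors $d_j=\|y_j-\kk(s_je)\|_{L^2(\mathbb P)}$ therefore satisfy
\[
d_0\lesssim\rho_0,\qquad d_{j+1}\le\frac{1+1/L}{1-1/L}\,d_j+C\rho_0 .
\]
There are $n\lesssim L$ steps, so $d_n\lesssim L\rho_0$. Together with \eqref{eq:k3}, this shows that $\widehat\kk(v)$ has error $O(L\rho_0)$ for every $v\in B_{3L}$.

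If $\min(|u|,|u-z|)\le G$, then $\widehat T_z(u)=T_z(u)=0$. Otherwise, \eqref{eq:third} gives
\[
\E\av{Y_0Y_{-z}Y_{-u}}_A=T_z(u)+\kk(u-z)\av{F_0}_A+\kk(u)\av{F_{-z}}_A+\kk(z)\av{F_{-u}}_A .
\]
Comparing with \eqref{eq:That} and using \eqref{eq:prod}, we find that $\widehat T_z(u)$ has error $O(L\rho_0)$. Squaring and integrating over $B_D\times B_{2L}$ proves the claim.
\end{proof}

\subsection{Stability of Neighbor Correlation Inversion}\label{ssec:stab}
The pair measure $g$ is unknown, and its Fourier transform can oscillate on the scale $1/R$. Three facts nevertheless hold for every configuration: $g\ft\ge-\gamma$, the function $g\ft$ has a peak at the origin, and $g$ vanishes near the origin. Together they force a smoothed version of $g\ft$ to be negative on a set of fixed measure. Analytic continuation from that set gives the following estimate.

\begin{lem}\label{lem:pair}
Let Assumption \ref{assump}(ii) hold, and fix $\theta\in(0,1)$. There is a constant $L_0$ with the following property. If $L_0\le L\le R$, and $\eta$ is a bounded function supported in $B_{3D/2}$ with $\|\eta\|_1\le1$, then
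\[
|\eta\ft(0)|+|\nabla\eta\ft(0)|\lesssim\bigl(L^{d/2}\|g*\eta\|_{L^2(B_L)}\bigr)^\theta+L^{-\theta/(1-\theta)} .
\]
\end{lem}

\begin{proof}
Take $L_0\ge\max(2,S)$. The measure $g$ is symmetric and vanishes on $\{|x|<S\}$. By separation, $g(B_{2L})\lesssim L^d$. Moreover,
\[
g\ft(\xi)=\frac1V\Bigl|\sum_j e^{-i\xi\cdot x_j}\Bigr|^2-\gamma\ge-\gamma .
\]
Fix a smooth even function $\chi$ supported in $B_{1/2}$, with $0\le\chi\le\chi(0)=1$ and $\chi\ft\ge0$. A normalized self-convolution of a smooth, even, nonnegative bump has these properties. For $0<s\le S$ and $\zeta\in\R^d$, Fourier inversion gives
\begin{equation}\label{eq:sumrule}
\int g\ft(\xi+\zeta)\,\chi\ft(s\xi)\,d\xi=\Bigl(\frac{2\pi}{s}\Bigr)^d\int e^{-i\zeta\cdot x}\chi(x/s)\,g(dx)=0 .
\end{equation}
For a multi-index $\nu$, put
\[
W_\nu(\xi)=\int e^{-i\xi\cdot x}(\partial^\nu\chi)(x/L)\,g(dx).
\]
This is the convolution of $g\ft$ with the kernel $(L/2\pi)^d(\partial^\nu\chi)\ft(L\,\cdot)$, whose $L^1$ norm does not depend on $L$. For $\nu=0$, the kernel is a probability density. Hence $W_0$ is real, and by \eqref{eq:sumrule},
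\begin{equation}\label{eq:W0}
W_0\ge-\gamma,\qquad \int W_0(\xi)\,\chi\ft(S\xi)\,d\xi=0 .
\end{equation}

\textbf{Step 1: $W_0$ is negative on a set of fixed measure.} Choose $c_0>0$ such that $\chi\ge1/2$ on $B_{c_0}$. Since $L\le R$, we can partition $\Omega$ into at most $CV/L^d$ cubes of diameter at most $c_0L$. By Cauchy--Schwarz, at least $N^2L^d/(CV)-N$ ordered pairs of distinct shifts share a cube. For $|\xi|\le1/L$ and $|x|\le L/2$, we have $\cos(\xi\cdot x)\ge1/2$. If $L_0$ is large enough, it follows that
\[
W_0(\xi)\ge\tfrac14\bigl(\gamma^2L^d/C-\gamma\bigr)\gtrsim L^d\qquad\text{for }|\xi|\le1/L .
\]
On the same ball, $\chi\ft(S\xi)\ge\chi\ft(0)/2$. So the integral of the positive part of $W_0$ against $\chi\ft(S\,\cdot)$ is at least a constant $c_1>0$. By \eqref{eq:W0}, the same is true of the negative part $W_0^-$, and $0\le W_0^-\le\gamma$.

Choose a cube $Q$ centered at the origin with $\gamma\int_{\R^d\setminus Q}\chi\ft(S\xi)\,d\xi\le c_1/2$. Then $\int_QW_0^-\ge c_2$, where $c_2=c_1/(2\chi\ft(0))$. Hence the set
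\[
E_0=\bigl\{\xi\in Q: W_0^-(\xi)\ge c_2/(2|Q|)\bigr\}
\]
has measure at least $c_2/(2\gamma)$. Neither $Q$ nor $c_2$ depends on $L$ or on the shifts.

\textbf{Step 2: the other $W_\nu$ are bounded on most of $E_0$.} Choose $s\in(0,S]$ such that $\chi\ft(s\xi)\ge\chi\ft(0)/2$ on $Q$. Since $g\ft+\gamma\ge0$, equation \eqref{eq:sumrule} shows that $\int_{Q+\zeta}|g\ft|\lesssim1$, uniformly in $\zeta$. Therefore $\int_Q|W_\nu|\lesssim1$ for each fixed $\nu$.

Fix an integer $m\ge d+1/(1-\theta)$. Markov's inequality gives a set $E\subset E_0$ with $|E|\ge|E_0|/2$ on which
\begin{equation}\label{eq:good}
|W_0|\gtrsim1,\qquad |W_\nu|\lesssim1\quad\text{for }|\nu|<m .
\end{equation}

\textbf{Step 3: a bound for $\eta\ft$ on $E$.} Write $u=x+t$, and expand $\chi((x+t)/L)$ in powers of $t/L$. This gives
\begin{align*}
\int e^{-i\xi\cdot u}\chi(u/L)(g*\eta)(u)\,du
&=\iint e^{-i\xi\cdot(x+t)}\chi\Bigl(\frac{x+t}L\Bigr)\eta(t)\,dt\,g(dx)\\
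&=\sum_{|\nu|<m}\frac{i^{|\nu|}}{\nu!\,L^{|\nu|}}\,W_\nu(\xi)\,\partial^\nu\eta\ft(\xi)+O(L^{d-m}),
\end{align*}
because the Taylor remainder is $O(L^{-m})$ and vanishes for $|x|>2L$. Put
\[
y=L^{d/2}\|g*\eta\|_{L^2(B_L)},\qquad \lambda=\max_{|\nu|<m}\,\sup_Q|\partial^\nu\eta\ft| .
\]
The left side of the expansion is $O(y)$. Isolating the term $\nu=0$ and using \eqref{eq:good}, we get
\[
\sup_E|\eta\ft|\lesssim y+\lambda/L+L^{-1/(1-\theta)} .
\]

\textbf{Step 4: continuation to the origin.} By Lemma \ref{lem:remez},
\[
\lambda\lesssim\bigl(y+\lambda/L+L^{-1/(1-\theta)}\bigr)^\theta .
\]
If $\lambda/L$ is the largest of the three terms, then $\lambda^{1-\theta}\lesssim L^{-\theta}$. Otherwise $\lambda\lesssim y^\theta+L^{-\theta/(1-\theta)}$. Since $0\in Q$ and $m\ge2$, the lemma follows in both cases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
For any feasible pair $(\phi,\psi)$ in \eqref{eq:QP}, Young's inequality shows that $\widehat T_z*\phi-\widehat P*\psi_z$ and $T_z*\phi-P*\psi_z$ differ by $O(\Xi)$ in $L^2(B_D\times B_L)$. The pair $(f,q)$ is feasible and satisfies \eqref{eq:cross}. Hence any minimizer $(\phi,\psi)$ satisfies
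\begin{equation}\label{eq:resid}
\int_{B_D}\|T_z*\phi-P*\psi_z\|_{L^2(B_L)}^2\,dz\lesssim\Xi^2 .
\end{equation}
By \eqref{eq:T},
\[
T_z*\phi-P*\psi_z=g*\eta_z,\qquad\text{where}\qquad \eta_z=\check f*(q_z*\phi-f*\psi_z).
\]
Each $\eta_z$ is bounded and supported in $B_{3D/2}$, and $\|\eta_z\|_1\lesssim1$. Let $\bar\phi=\int t\phi(t)\,dt$. Using $\int f=\int\phi=1$, we compute
\[
\int\eta_z(t)\,dt=a(z)-\widehat a(z),\qquad \int t\,\eta_z(t)\,dt=b(z)-\widehat b(z)+\bar\phi\,\bigl(a(z)-\widehat a(z)\bigr).
\]
Since $|\bar\phi|\lesssim1$, Lemma \ref{lem:pair}, applied to a constant multiple of $\eta_z$, gives
\[
|\widehat a(z)-a(z)|+|\widehat b(z)-b(z)|\lesssim\bigl(L^{d/2}\|g*\eta_z\|_{L^2(B_L)}\bigr)^\theta+L^{-\theta/(1-\theta)} .
\]
Take $L^2$ norms over $z\in B_D$, and apply Jensen's inequality and \eqref{eq:resid}.
\end{proof}

\subsection{Autocorrelations of General Objects}\label{ssec:general}

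\begin{proof}[Proof of Theorem \ref{thm:general}]
All averages in this proof are over $A$. For $I\subset\{1,\dots,n\}$ and a field $X$, write $X_I=\prod_{i\in I}X_{t_i}$. We use commuting formal variables $y_1,\dots,y_n$ with $y_i^2=0$, and write $y^I=\prod_{i\in I}y_i$. The joint cumulants $\kappa_I$ of the noise are defined by $\sum_I\E[\epsilon_I]\,y^I=\exp\sum_{I\ne\emptyset}\kappa_Iy^I$. Expanding $Y=F+\epsilon$ gives
\begin{equation}\label{eq:gen}
\sum_I\av{F_I}\,y^I=\Bigl(\sum_I\E\av{Y_I}\,y^I\Bigr)\exp\Bigl(-\sum_{I\ne\emptyset}\kappa_Iy^I\Bigr).
\end{equation}
It remains to express each $\kappa_I$ through moments of $Y$.

Fix a unit vector $e$ and a nonempty $I$. Let $j\in I$ minimize $t_j\cdot e$, and put $v=t_j-Ge\in B_S$. Then $|v-t_i|\ge G>r$ for every $i\in I$, so $\E[\epsilon_vY_{I'}]=0$ for $I'\subset I$. Consequently the ratios $w_{I,I'}=\E\av{Y_vY_{I'}}/\E\av{Y_v}$ satisfy
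\begin{equation}\label{eq:tilt}
\sum_{I'\subset I}w_{I,I'}\,y^{I'}=\Bigl(\sum_{I'\subset I}\frac{\av{F_vF_{I'}}}{\av{F_v}}\,y^{I'}\Bigr)\exp\sum_{\emptyset\ne I'\subset I}\kappa_{I'}y^{I'} .
\end{equation}
Since $|v-t_j|=G$, the gap identity shows that the first factor on the right does not involve $y_j$. Its logarithm therefore has no term in $y^I$. Hence $\kappa_I$ is the coefficient of $y^I$ in the logarithm of the left side:
\begin{equation}\label{eq:cum}
\kappa_I=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I'\in\pi}w_{I,I'},
\end{equation}
where $\pi$ ranges over the partitions of $I$.

By \eqref{eq:gen} and \eqref{eq:cum}, the target $\av{F_{t_1}\cdots F_{t_n}}$ is a polynomial in the quantities $\E\av{Y_{I'}}$ and $w_{I,I'}$. If each of these has weight $|I'|$, the polynomial is homogeneous of weight $n$. Define $\widehat Q$ by removing the expectations.

Let $\vartheta=\sigma/\sqrt{\delta V}$. By Lemma \ref{lem:var}, Chebyshev's inequality, and a union bound, the following holds with probability at least $1-\delta$: each of the finitely many averages of degree $k\le n+1$ in $\widehat Q$ is within $C\sigma^{k-1}\vartheta$ of its mean. For small $\vartheta$, the denominators then have modulus at least $m_*/2$. By \eqref{eq:tilt} and H\"older's inequality, each quantity of weight $k$ is $O(\sigma^k)$. It is therefore estimated with error $O(\sigma^k\vartheta)$, and the error of $\widehat Q$ is $O(\sigma^n\vartheta)$.
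\end{proof}

\section{Conclusion}\label{sec:conclusion}
The separation of the objects can replace knowledge of the noise in MTD. It identifies the law of the noiseless image whenever that image is not itself an admissible noise, which gives the sharp threshold $S+D_f$ for translates of one signal. When the range of the non-Gaussian noise is below the gap $S-D$, the sample size $N\gg\sigma^6$ known to suffice for specified Gaussian noise still suffices.

Several questions remain open. For $S-D\le r<S+D_f$, we prove identifiability but no rate. We do not claim that the exponent in Theorem \ref{thm:rate} is minimax optimal, and we have neither optimized its constants nor tested the algorithm numerically. Finally, our proofs require additive noise that is independent of the objects, so they do not cover noise whose law changes inside a particle.

\appendix
\section{Auxiliary Results}\label{sec:aux}

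\begin{lem}\label{lem:var}
Let $Y=F+\epsilon$, where $F$ is deterministic with $|F|\le M$. Let $\epsilon$ be as in Assumption \ref{assump}(iii), with the moment condition replaced by $\E|\epsilon_2(0)|^{2n}\le\sigma^{2n}$. For any lags $v_1,\dots,v_n$ and any bounded measurable set $A$,
\[
\Var\int_A\prod_{j=1}^nY(t+v_j)\,dt\le C(d,n,G,M)\,\sigma^{2n}|A| .
\]
\end{lem}

\begin{proof}
The product is a sum of $3^n$ terms $h(t)X_1(t)X_2(t)$. Here $h$ is deterministic and bounded, and $X_l$ is a product of $n_l$ translates of $\epsilon_l$, with $n_1+n_2\le n$. It suffices to treat one term. By independence,
\begin{align*}
\Cov\bigl(X_1(s)X_2(s),X_1(t)X_2(t)\bigr)&=\Cov\bigl(X_1(s),X_1(t)\bigr)\,\E[X_2(s)X_2(t)]\\
&\quad+\E[X_1(s)]\,\E[X_1(t)]\,\Cov\bigl(X_2(s),X_2(t)\bigr).
\end{align*}
By Isserlis's theorem, every pairing that contributes to the first covariance joins a factor of $X_1(s)$ to a factor of $X_1(t)$. So the first term has modulus at most $C\sigma^{2n-2}\sum_{i,j}|\kk_1(s-t+v_i-v_j)|$. The second term is $O(\sigma^{2n})$, and it vanishes unless $|s-t+v_i-v_j|\le r$ for some $i,j$. Both bounds have integral $O(\sigma^{2n})$ in $s$. Integrating over $t\in A$ completes the proof.
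\end{proof}

\begin{lem}\label{lem:remez}
Let $Q$ be a cube centered at the origin, and let $E\subset Q$ be measurable with $|E|\ge c>0$. Let $\eta$ be supported in $B_{3D/2}$ with $\|\eta\|_1\le1$. For every integer $m\ge1$ and every $\theta\in(0,1)$,
\[
\max_{|\nu|<m}\,\sup_Q|\partial^\nu\eta\ft|\le C(d,D,Q,c,m,\theta)\,\Bigl(\sup_E|\eta\ft|\Bigr)^\theta .
\]
\end{lem}

\begin{proof}
Let $\lambda$ denote the left side, and let $s=\sup_E|\eta\ft|\le1$. For $n\ge1$, let $p_n$ be the Taylor polynomial of degree $n$ of $\eta\ft$ at the origin. Expanding the exponential in the Fourier integral gives $|\partial^\nu(\eta\ft-p_n)|\le C^n/n!$ on $Q$ for $|\nu|<m$.

The multivariate Remez inequality \cite{BG} states that every real polynomial $p$ of degree at most $n$ satisfies
\[
\sup_Q|p|\le(4d\,|Q|/|E|)^n\sup_E|p| .
\]
Applying it to $\operatorname{Re}(e^{i\alpha}p)$ extends it to complex polynomials. By Markov's polynomial inequality, each partial derivative increases $\sup_Q|p|$ by a factor of at most $Cn^2$. Hence there is a constant $C_1\ge2$ such that
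\[
\lambda\le C_1^n\bigl(s+C_1^n/n!\bigr)\qquad\text{for all }n\ge1 .
\]
If $s=0$, let $n\to\infty$. Otherwise, take $n=1+\lfloor(1-\theta)\log(1/s)/\log C_1\rfloor$. Then $C_1^n\le C_1s^{\theta-1}$ and $C_1^{-n/(1-\theta)}\le s$. Since $n!$ grows faster than any exponential, $C_1^n/n!\le C\,C_1^{-n/(1-\theta)}\le Cs$. Therefore $\lambda\le Cs^\theta$.
\end{proof}

\end{document}
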